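\documentclass[11pt,a4paper]{article}
\usepackage[left=2.5cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\defined}{\triangleq}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\PS}{\mathcal{P}(\mathbb{S})}
\newcommand{\remEnd}{\hfill$\triangle$}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{A Short Proof of Existence and Uniqueness for\\ Finite State Mean Field Games with Common Shocks\\ on Small Time Horizons}
\author{Claude}
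\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Neumann and Seifried for the forward-backward system of a finite state mean field game with up to $n$ common shocks. As in their work, the coefficients are bounded, their reduced forms are Lipschitz, the relocation at a shock does not depend on the aggregate distribution, and the time horizon is small. We uniformize both equations and show that one explicit integral operator is a contraction. The resulting condition on the horizon is weaker than the original one and does not involve $n$. If the assumptions hold uniformly in the number of shocks, the same argument yields a unique bounded solution of the system with infinitely many shocks. On each fixed shock history, the $n$-shock solutions converge to it geometrically.
\end{abstract}

\noindent\textbf{Key words:} mean field games, common shocks, forward-backward system, uniformization\\
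\textbf{Mathematics Subject Classification:} 91A16, 60J27, 47H10

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, describe strategic interaction in a large population through two coupled equations. A backward equation determines the value function of a representative agent, and a forward equation determines the distribution of all agents. If the state space is finite and the agents are driven by independent noise, both are ordinary differential equations.

Common noise makes the aggregate distribution random. Neumann and Seifried \cite{NS} study the case in which it consists of up to $n$ shocks at random times. They obtain equilibria from a family of forward-backward equations, one pair for each history of shock times, and they prove that this system has a unique solution on a small time horizon \cite[Theorems 3.11 and B.2]{NS}. Their proof solves the backward and the forward equations separately, one shock at a time. It uses continuous dependence on parameters to obtain measurability, a flow invariance theorem to keep the distribution in the simplex, and three inductive Gronwall estimates.

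In this paper we show that these steps can be dispensed with. We add the same large multiple of the unknown to both sides of each equation, which turns all intensities into nonnegative weights. The system then becomes a fixed point equation for an explicit operator that is built from averages. Averages preserve the simplex and the natural bound on the value function. Moreover, if distributions are compared in the $\ell^1$-norm and values in the maximum norm, a shock never increases a distance. Hence a single estimate covers all shock histories at once.

Our contributions are the following. Throughout we work under the boundedness and Lipschitz hypotheses of \cite{NS}, with a relocation map that does not depend on the aggregate distribution. First, we prove existence and uniqueness using only Banach's fixed point theorem and elementary integration. Second, our smallness condition \eqref{eq:small} on the horizon is implied by the explicit condition of \cite{NS} and does not involve $n$, whereas theirs forces the horizon to zero as $n\to\infty$. Third, when the hypotheses are uniform in the number of shocks, the same proof gives a unique bounded solution for $n=\infty$, which is the limit of the $n$-shock solutions. All of these statements concern the forward-backward system. The verification, aggregation and $\epsilon$-equilibrium theorems of \cite{NS} are neither used nor reproved.

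\subsection{Related Literature}

For finite state mean field games in continuous time without common noise we refer to Gomes et al.\ \cite{GMS} and to Cecchin and Fischer \cite{CF}; the latter includes uniqueness on small horizons. Common noise in the form of simultaneous jumps appears in Bertucci et al.\ \cite{BLL}, and common noise at finitely many deterministic times in Belak et al.\ \cite{BHS}. The closest work is \cite{NS}. The model, the system and the plan of applying Banach's theorem are taken from there, and we know of no other proof of the result.

The devices we use are classical. Uniformization is due to Jensen \cite{Jensen} and was brought to control problems by Lippman \cite{Lippman}. Like fixed point arguments, it is a standard tool for finite-horizon Markov decision processes with bounded rates; see the discussion in \cite{WC}. Replacing Gronwall's lemma by a weighted supremum norm is an idea of Bielecki \cite{Bielecki}. Confortola et al.\ \cite{CFJ} reduce backward equations driven by a point process to differential equations indexed by the jump times. As we do below, they obtain unrestricted uniqueness for a bounded number of jumps and uniqueness in a restricted class otherwise. What we add is the simultaneous uniformization of the two equations along shock histories, together with weights that make the resulting operator contractive.

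Section~\ref{sec:model} recalls the model, and Section~\ref{sec:system} states the forward-backward system and the theorem. The proof is in Section~\ref{sec:proof}. Section~\ref{sec:infinite} treats the limit $n\to\infty$, and Appendix~\ref{app} compares our condition on the horizon with that of \cite{NS}.

\section{Mean Field Model}\label{sec:model}

We begin with the interpretation of the coefficients. Suppose that $k$ shocks have occurred by time $t$ and that the aggregate distribution is $m$. An agent in state $i$ who plays the action $a$ earns a running reward $\psi^i(t,k,m,a)$ and moves to state $j$ at rate $Q^{ij}(t,k,m,a)$. The next shock arrives at rate $\lambda^{k+1}(t,m)$ and sends every agent in state $i$ to state $J^i(t)$. At the horizon the agent receives $\Psi^i(k,m)$. The unknowns are the aggregate distribution $\mu$ and the value $v$, both as functions of time and of the past shock times.

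\subsection{Mathematical Setup}

Let $T>0$, $n\in\mathbb{N}\cup\{\infty\}$, $\mathbb{S}=\{1,\dots,S\}$ and $\mathbb{A}\subseteq\mathbb{R}^A$. Let $\PS$ be the probability simplex and fix $m_0\in\PS$. Distributions are row vectors and values are column vectors. We use the norms
\[
|m|_1\defined\sum_i|m^i|,\qquad |v|\defined\max_i|v^i|,\qquad |B|\defined\max_i\sum_j|B^{ij}|.
\]
Thus $|mB|_1\le|m|_1|B|$ and $|Bv|\le|B||v|$, and stochastic matrices have norm $1$.

For $t\in[0,T]$, integers $0\le k\le n$, $m\in\PS$ and $a\in\mathbb{A}$ we are given an intensity matrix $Q(t,k,m,a)\in\mathbb{R}^{S\times S}$, vectors $\psi(t,k,m,a),\Psi(k,m)\in\mathbb{R}^S$ and, for $k<n$, a rate $\lambda^{k+1}(t,m)>0$. If $n<\infty$ we put $\lambda^{n+1}\defined0$. These functions are Borel, and there are constants with
\[
|Q|\le Q_{\max},\qquad|\psi|\le\psi_{\max},\qquad|\Psi|\le\Psi_{\max},\qquad\lambda^{k+1}\le\lambda_{\max}
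\]
for all arguments. The relocation map $J:[0,T]\to\mathbb{S}^{\mathbb{S}}$ is Borel. It does not depend on $m$, which is also a hypothesis of \cite[Theorem 3.11]{NS}. We encode it in the stochastic matrices $R_t\defined(\mathbb{I}_{\{J^i(t)=j\}})_{i,j\in\mathbb{S}}$.

A \emph{history} is a finite tuple $u=(u_1,\dots,u_k)$ with $0\le u_1\le\dots\le u_k\le T$ and $0\le k\le n$. (In \cite{NS} it is padded to length $n$ with entries $-1$.) We write $Z(u)\defined k$ and $t_u\defined u_k$, with $t_\emptyset\defined0$ for the empty history, and $u^-\defined(u_1,\dots,u_{k-1})$. Let
\[
\TS\defined\{(t,u): u\text{ is a history and }t_u\le t\le T\},
\]
regarded as a disjoint union over $k$ of compact subsets of $\mathbb{R}^{k+1}$. For $v:\TS\to\mathbb{R}^S$, the value after an immediate shock is
\[
v^+(t,u)\defined v\bigl(t,(u_1,\dots,u_k,t)\bigr)\quad\text{if }k<n,\qquad v^+(t,u)\defined0\quad\text{if }k=n.
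\]

The following is \cite[Assumption 3.3]{NS}.

\begin{assumption}\label{ass:h}
There is a Borel map $h:\TS\times\PS\times\mathbb{R}^S\to\mathbb{A}^S$ such that, for all arguments,
\[
h^i(t,u,m,v)\in\argmax_{a\in\mathbb{A}}\Bigl\{\psi^i(t,Z(u),m,a)+\sum_jQ^{ij}(t,Z(u),m,a)v^j\Bigr\}.
\]
\end{assumption}

The reduced-form coefficients $\hat\psi^i(t,u,m,v)$ and $\hat Q^{ij}(t,u,m,v)$ are obtained by inserting $a=h^i(t,u,m,v)$ into $\psi^i(t,Z(u),m,a)$ and $Q^{ij}(t,Z(u),m,a)$. In particular, $\hat Q$ is an intensity matrix with $|\hat Q|\le Q_{\max}$.

\section{Forward-Backward System}\label{sec:system}

By a \emph{pair} we mean any function $x=(\mu,v):\TS\to\PS\times\mathbb{R}^S$. When arguments are omitted, $\mu$, $v$ and $v^+$ are evaluated at $(t,u)$, the coefficients $\hat\psi$ and $\hat Q$ are evaluated at $(t,u,\mu(t,u),v(t,u))$, and $\lambda$ stands for $\lambda^{Z(u)+1}(t,\mu(t,u))$.

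\begin{definition}[{\cite[Definition 3.9]{NS}}]
A pair $(\mu,v)$ is a \emph{solution} of the equilibrium system if, for every history $u$, the functions $\mu(\cdot,u)$ and $v(\cdot,u)$ are absolutely continuous on $[t_u,T]$ and satisfy
\begin{align}
\partial_tv&=-\hat\psi-\hat Qv-\lambda\,(R_tv^+-v),\tag{E1}\label{E1}\\
\partial_t\mu&=\mu\hat Q\tag{E2}\label{E2}
\end{align}
for almost every $t$, together with
\begin{align}
v(T,u)&=\Psi(Z(u),\mu(T,u)),\tag{E3}\label{E3}\\
\mu(0,\emptyset)&=m_0,\tag{E4}\label{E4}\\
\mu(t_u,u)&=\mu(t_u,u^-)R_{t_u}\quad\text{if }u\ne\emptyset.\tag{E5}\label{E5}
\end{align}
\end{definition}

A solution is not required to be measurable or bounded as a function of $u$.

\begin{assumption}\label{ass:lip}
There are constants $L_{\hat\psi},L_{\hat Q},L_\Psi,L_\lambda\ge0$ such that, for all arguments,
\begin{align*}
|\hat\psi(t,u,m,v)-\hat\psi(t,u,\bar m,v)|&\le L_{\hat\psi}|m-\bar m|_1,\\
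|\hat Q(t,u,m,v)-\hat Q(t,u,\bar m,\bar v)|&\le L_{\hat Q}\bigl(|m-\bar m|_1+|v-\bar v|\bigr),\\
|\Psi(k,m)-\Psi(k,\bar m)|&\le L_\Psi|m-\bar m|_1,\\
|\lambda^{k+1}(t,m)-\lambda^{k+1}(t,\bar m)|&\le L_\lambda|m-\bar m|_1.
\end{align*}
\end{assumption}

We set
\[
V\defined\Psi_{\max}+T\psi_{\max},\qquad K\defined L_{\hat\psi}+(L_{\hat Q}+2L_\lambda)V.
\]

\begin{theorem}[existence and uniqueness]\label{thm:main}
Let Assumptions~\ref{ass:h} and~\ref{ass:lip} hold, and suppose that
\begin{equation}\label{eq:small}
\bigl(e^{L_{\hat Q}T}-1\bigr)(L_\Psi+KT)<1.
\end{equation}
\begin{itemize}
\item[(i)] For $n\in\mathbb{N}\cup\{\infty\}$, the system \eqref{E1}--\eqref{E5} has exactly one solution with bounded $v$. This solution is Borel and satisfies $|v|\le V$. The iterates of the map $F$ in \eqref{eq:F1}--\eqref{eq:F2}, started from the constant pair $(m_0,0)$, converge to it uniformly at a geometric rate.
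\item[(ii)] For $n<\infty$, the system has no other solution.
\end{itemize}
\end{theorem}

\begin{remark}
For fixed bounds and Lipschitz constants, \eqref{eq:small} holds for all sufficiently small $T$. Hence Theorem~\ref{thm:main} contains \cite[Theorem 3.11]{NS}. It also contains the quantitative version \cite[Theorem B.2]{NS}, as we check in Appendix~\ref{app}.\remEnd
\end{remark}

\section{Proof of the Existence and Uniqueness Theorem}\label{sec:proof}

We first rewrite the system as a fixed point equation and then show that the corresponding map is a contraction. The hypotheses of Theorem~\ref{thm:main} are in force throughout.

\subsection{Uniformization}

Let $r\defined Q_{\max}+\lambda_{\max}$. To a pair $x=(\mu,v)$ we attach the functions
\[
f\defined\mu\,(rI+\hat Q),\qquad g\defined\hat\psi+(rI+\hat Q)v+\lambda\,(R_tv^+-v)
\]
on $\TS$. Then \eqref{E2} and \eqref{E1} read $r\mu+\partial_t\mu=f$ and $rv-\partial_tv=g$. The objects attached to a second pair $\bar x$ carry a bar.

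\begin{lemma}\label{lem:point}
For every pair $x$ we have, at each point of $\TS$,
\begin{equation}\label{eq:bounds}
f/r\in\PS,\qquad|g|\le\psi_{\max}+r\max\{|v|,|v^+|\}.
\end{equation}
If $|v|\le V$ everywhere and $\bar x$ is an arbitrary pair, then
\begin{align}
|f-\bar f|_1&\le r|\mu-\bar\mu|_1+L_{\hat Q}\bigl(|\mu-\bar\mu|_1+|v-\bar v|\bigr),\label{eq:df}\\
|g-\bar g|&\le K|\mu-\bar\mu|_1+r\max\{|v-\bar v|,|v^+-\bar v^+|\}.\label{eq:dg}
\end{align}
\end{lemma}

\begin{proof}
The matrix $I+\hat Q/r$ is stochastic. This gives $f/r\in\PS$ and, with Assumption~\ref{ass:lip}, also \eqref{eq:df}. By Assumption~\ref{ass:h},
\[
g^i=\max_{a\in\mathbb{A}}\Bigl\{\psi^i(t,Z(u),\mu,a)+(r-\lambda)v^i+\sum_jQ^{ij}(t,Z(u),\mu,a)v^j+\lambda\,(v^+)^{J^i(t)}\Bigr\}.
\]
For each $a$, the total coefficients of the entries of $v$ and $v^+$ are nonnegative and add up to $r$. This gives the bound on $|g|$. It also shows that, for fixed $\mu$, the vector $g$ is $r$-Lipschitz in $(v,v^+)$ for the maximum norm. For fixed $v$ and $v^+$ of norm at most $V$, the definition of $g$ shows that it is $K$-Lipschitz in $\mu$. Changing first $\mu$ and then $(v,v^+)$ yields \eqref{eq:dg}.
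\end{proof}

We use variation of constants in the following form. For absolutely continuous $\varphi$,
\begin{align}
\varphi(t)&=e^{-rt}\varphi(0)+\int_0^te^{-r(t-s)}(r\varphi+\varphi')(s)\de s,\label{eq:fw}\\
\varphi(t)&=e^{-r(T-t)}\varphi(T)+\int_t^Te^{-r(s-t)}(r\varphi-\varphi')(s)\de s.\label{eq:bw}
\end{align}
Given $(t,u)\in\TS$ with $Z(u)=k$, put $u_0\defined0$, $u_{k+1}\defined t$ and $\Pi_l\defined R_{u_{l+1}}\cdots R_{u_k}$, with $\Pi_k\defined I$. These matrices are stochastic and do not depend on $x$. Define $Fx=(F_1x,F_2x)$ by
\begin{align}
F_1x(t,u)&\defined e^{-rt}m_0\Pi_0+\sum_{l=0}^k\int_{u_l}^{u_{l+1}}e^{-r(t-s)}f\bigl(s,(u_1,\dots,u_l)\bigr)\Pi_l\de s,\label{eq:F1}\\
F_2x(t,u)&\defined e^{-r(T-t)}\Psi(k,\mu(T,u))+\int_t^Te^{-r(s-t)}g(s,u)\de s.\label{eq:F2}
\end{align}
This makes sense whenever $f(\cdot,u)$ and $g(\cdot,u)$ are integrable for every $u$. That is the case for all bounded Borel pairs. It is also the case for all solutions, since then $f=r\mu+\partial_t\mu$ and $g=rv-\partial_tv$ almost everywhere. Finally, let
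\[
w(t)\defined\Psi_{\max}+(T-t)\psi_{\max},\qquad\mathcal{X}\defined\{\text{Borel pairs }(\mu,v):|v(t,u)|\le w(t)\text{ on }\TS\}.
\]

\begin{lemma}\label{lem:fix}
The solutions of \eqref{E1}--\eqref{E5} are exactly the pairs with $Fx=x$. Moreover, $F$ maps $\mathcal{X}$ into itself.
\end{lemma}

\begin{proof}
By variation of constants, \eqref{E1} and \eqref{E3} are equivalent to $v=F_2x$. Likewise, \eqref{E2}, \eqref{E4} and \eqref{E5} are equivalent to
\[
e^{rt}\mu(t,u)=e^{rt_u}\mu(t_u,u^-)R_{t_u}+\int_{t_u}^te^{rs}f(s,u)\de s\quad\text{on }\TS,
\]
where the first term on the right is read as $m_0$ if $u=\emptyset$. For given $f$, the unique solution of this recursion is \eqref{eq:F1}.

Now let $x\in\mathcal{X}$. Then $f$ and $g$ are bounded and Borel, so $Fx$ is Borel by Fubini's theorem. By \eqref{eq:bounds}, $F_1x(t,u)$ is an average of probability vectors, with weights of total mass $e^{-rt}+\int_0^tre^{-r(t-s)}\de s=1$. Also by \eqref{eq:bounds}, $|g|\le rw-w'$. Since $|\Psi|\le w(T)$, comparing \eqref{eq:F2} with \eqref{eq:bw} gives $|F_2x(t,u)|\le w(t)$.
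\end{proof}

\subsection{Contraction}

For $\varepsilon>0$ consider the weights
\[
p(t)\defined(1+\varepsilon)e^{L_{\hat Q}t}-1,\qquad q(t)\defined1-Kp(T)\,t.
\]
By \eqref{eq:small} we can fix $\varepsilon$ so small that $(L_\Psi+KT)p(T)\le1-\varepsilon$, that is,
\begin{equation}\label{eq:gap}
q(T)\ge L_\Psi\,p(T)+\varepsilon.
\end{equation}
Then $\varepsilon=p(0)\le p\le p(T)$ and $\varepsilon\le q\le1$ on $[0,T]$. Hence
\[
d(x,\bar x)\defined\sup_{(t,u)\in\TS}\max\Bigl\{\frac{|\mu(t,u)-\bar\mu(t,u)|_1}{p(t)},\frac{|v(t,u)-\bar v(t,u)|}{q(t)}\Bigr\}
\]
is equivalent to the uniform distance, and $(\mathcal{X},d)$ is complete. Put
\[
\theta\defined1-\frac{\varepsilon e^{-rT}}{\max\{1,p(T)\}}\in(0,1).
\]

\begin{lemma}\label{lem:contr}
Let $x\in\mathcal{X}$, and let $\bar x$ be any pair for which $\bar v$ is bounded and $F\bar x$ is defined. Then $d(Fx,F\bar x)\le\theta\,d(x,\bar x)$.
\end{lemma}

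\begin{proof}
Let $\delta\defined d(x,\bar x)<\infty$. Since $L_{\hat Q}(p+q)\le L_{\hat Q}(p+1)=p'$ and $Kp\le Kp(T)=-q'$, the estimates \eqref{eq:df} and \eqref{eq:dg} give
\[
|f-\bar f|_1\le\delta\,(rp+p'),\qquad|g-\bar g|\le\delta\,(rq-q').
\]
In \eqref{eq:F1} the matrices $\Pi_l$ have norm $1$ and the intervals $[u_l,u_{l+1}]$ partition $[0,t]$. So by \eqref{eq:fw},
\[
|F_1x-F_1\bar x|_1(t,u)\le\delta\int_0^te^{-r(t-s)}(rp+p')(s)\de s=\delta\bigl(p(t)-\varepsilon e^{-rt}\bigr)\le\theta\delta\,p(t).
\]
In the same way, \eqref{eq:bw} and \eqref{eq:gap} yield
\begin{align*}
|F_2x-F_2\bar x|(t,u)&\le\delta\Bigl(e^{-r(T-t)}L_\Psi\,p(T)+q(t)-e^{-r(T-t)}q(T)\Bigr)\\
&\le\delta\bigl(q(t)-\varepsilon e^{-r(T-t)}\bigr)\le\theta\delta\,q(t).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Lemmas~\ref{lem:fix} and~\ref{lem:contr}, $F$ is a contraction of $\mathcal{X}$, and $\mathcal{X}$ contains $(m_0,0)$. Banach's theorem provides a fixed point $x\in\mathcal{X}$ and the geometric convergence of the iterates. By Lemma~\ref{lem:fix}, $x$ is a solution. If $\bar x$ is any solution with bounded $\bar v$, Borel or not, then $d(x,\bar x)\le\theta\,d(x,\bar x)<\infty$ by Lemma~\ref{lem:contr}. Hence $\bar x=x$.

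(ii) Let $n<\infty$ and let $(\mu,v)$ be any solution. By (i) it suffices to show that $v$ is bounded. The number $c(u)\defined\max_t|v(t,u)|$ is finite by continuity, and we claim that $c(u)\le C\defined e^{rT}V$. We may assume $|v^+(\cdot,u)|\le C$, since this is trivial for $Z(u)=n$ and otherwise holds by downward induction on $Z(u)$. Then $v=F_2x$ and \eqref{eq:bounds} give
\[
c(u)\le V+(1-e^{-rT})\max\{c(u),C\}.
\]
If $c(u)>C$, this says $e^{-rT}c(u)\le V$, a contradiction.
\end{proof}

\section{Approximation for Infinitely Many Common Shocks}\label{sec:infinite}

Suppose now that the coefficients and the map $h$ are given for an unbounded number of shocks. For $n\in\mathbb{N}$, the \emph{$n$-shock truncation} is obtained by restricting them to at most $n$ shocks and replacing $\lambda^{n+1}$ by $0$. It satisfies our assumptions with the same constants.

\begin{proposition}
Let the hypotheses of Theorem~\ref{thm:main} hold for $n=\infty$. Let $(\mu^\infty,v^\infty)$ be the bounded solution, and let $(\mu^n,v^n)$ solve the $n$-shock truncation. Then there are $L>0$ and $\theta\in(0,1)$, independent of $n$, such that
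\[
|\mu^n(t,u)-\mu^\infty(t,u)|_1+|v^n(t,u)-v^\infty(t,u)|\le L\,\theta^{\,n-Z(u)}
\]
for all $(t,u)\in\TS$ with $Z(u)\le n$.
\end{proposition}

\begin{proof}
We use the same $r$, $p$, $q$ and $\theta$ for both systems and start both iterations from $(m_0,0)$. At a history with $k<n$ shocks the two maps $F$ are given by the same formula, and this formula only involves histories with at most $k+1$ shocks. So the $j$-th iterates agree on histories with at most $n-j$ shocks. Each $j$-th iterate is within $d$-distance $D\theta^j$ of its limit, where $D\defined2\max\{1,V\}/\varepsilon$ bounds the diameter of $\mathcal{X}$. Taking $j=n-Z(u)$ gives the claim with $L=2D(p(T)+1)$.
\end{proof}

\begin{remark}
For $n=\infty$, uniqueness fails without a restriction on $v$. Take $S=1$, $Q=\psi=\Psi=0$ and $\lambda^k\equiv1$. If $\varphi$ is smooth and vanishes at $T$ together with all its derivatives, then $\mu\equiv1$ and $v(t,u)=(1-\frac{\de}{\de t})^{Z(u)}\varphi(t)$ form a solution.\remEnd
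\end{remark}

\begin{thebibliography}{99}

\bibitem{BHS}
C.~Belak, D.~Hoffmann, and F.~T. Seifried.
Continuous-time mean field games with finite state space and common noise.
\emph{Applied Mathematics \& Optimization}, 84:3173--3216, 2021.

\bibitem{BLL}
C.~Bertucci, J.-M. Lasry, and P.-L. Lions.
Some remarks on mean field games.
\emph{Communications in Partial Differential Equations}, 44(3):205--227, 2019.

\bibitem{Bielecki}
A.~Bielecki.
Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires.
\emph{Bulletin de l'Acad\'emie Polonaise des Sciences, Cl.~III}, 4:261--264, 1956.

\bibitem{CF}
A.~Cecchin and M.~Fischer.
Probabilistic approach to finite state mean field games.
\emph{Applied Mathematics \& Optimization}, 81:253--300, 2020.

\bibitem{CFJ}
F.~Confortola, M.~Fuhrman, and J.~Jacod.
Backward stochastic differential equation driven by a marked point process: An elementary approach with an application to optimal control.
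\emph{The Annals of Applied Probability}, 26(3):1743--1773, 2016.

\bibitem{GMS}
D.~A. Gomes, J.~Mohr, and R.~R. Souza.
Continuous time finite state mean field games.
\emph{Applied Mathematics \& Optimization}, 68(1):99--143, 2013.

\bibitem{HMC}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines.
Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle.
\emph{Communications in Information \& Systems}, 6(3):221--252, 2006.

\bibitem{Jensen}
A.~Jensen.
Markoff chains as an aid in the study of Markoff processes.
\emph{Skandinavisk Aktuarietidskrift}, 36:87--91, 1953.

\bibitem{LL}
J.-M. Lasry and P.-L. Lions.
Mean field games.
\emph{Japanese Journal of Mathematics}, 2(1):229--260, 2007.

\bibitem{Lippman}
S.~A. Lippman.
Applying a new device in the optimization of exponential queuing systems.
\emph{Operations Research}, 23(4):687--710, 1975.

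\bibitem{NS}
B.~A. Neumann and F.~T. Seifried.
Finite state mean field games with common shocks.
arXiv:2404.08316, version of April 2024.

\bibitem{WC}
Q.~Wei and X.~Chen.
Continuous-time Markov decision processes with finite-horizon expected total cost criteria.
arXiv:1408.5497, 2014.

\end{thebibliography}

\appendix

\section{Comparison of the Conditions on the Time Horizon}\label{app}

We check that the hypotheses of \cite[Theorem B.2]{NS} imply those of Theorem~\ref{thm:main}. The constants in \cite[Assumption B.1]{NS} refer to the maximum norm on both distributions and values, and to a compatible matrix norm. The maximum norm is at most the $\ell^1$-norm, and the row-sum norm is the smallest matrix norm compatible with the maximum norm. Therefore the bounds and Lipschitz constants of \cite{NS} are admissible in Section~\ref{sec:model} and Assumption~\ref{ass:lip} without change.

The condition on the horizon in \cite[Theorem B.2]{NS} is $\Gamma_n<1$, where\footnote{$\Gamma_n$ is the product of the Lipschitz constants in \cite[Lemmas B.6 and B.7]{NS}. The display in the theorem itself has $L_\psi$, which is not defined there, in place of $L_\Psi$. It also has $\exp(Q_{\max}+L_{\hat Q}T)$ in place of $\exp((Q_{\max}+L_{\hat Q})T)$; our estimate holds with either expression.}
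\[
\Gamma_n\defined L_{\hat Q}T\Bigl(\sum_{i=0}^ne^{(i+1)(Q_{\max}+L_{\hat Q})T}J_{\max}^i\Bigr)(L_\Psi+K_1T)\,e^{K_2T}\sum_{i=0}^n\bigl(e^{K_2T}\lambda_{\max}T\bigr)^i.
\]
Here $J_{\max}\ge1$, $K_2\ge0$ and $K_1=L_{\hat\psi}+(L_{\hat Q}+2L_\lambda)v_{\max}$ with a constant $v_{\max}\ge V$, so that $K_1\ge K$. Each term of the first sum is at least $e^{L_{\hat Q}T}$, and the second sum is at least $1$. Since $ye^y\ge e^y-1$, we obtain
\[
\Gamma_n\ge(n+1)\,L_{\hat Q}T\,e^{L_{\hat Q}T}(L_\Psi+KT)\ge(n+1)\bigl(e^{L_{\hat Q}T}-1\bigr)(L_\Psi+KT).
\]
Thus $\Gamma_n<1$ implies \eqref{eq:small}. As the Lipschitz constants in \cite{NS} are positive, the estimate also shows that, for fixed constants, the horizons with $\Gamma_n<1$ shrink to zero as $n\to\infty$.

\end{document}
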